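# The Price of Discarding Error Bars: A Square Law for Inference with Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy measurements often come with individual error bars. Simulation-based methods such as the convolutional maximum mean discrepancy discard them and use only their distribution. We determine how much this can cost. For conditionally normal noise, which includes Gaussian, Laplace and Student's t errors, every test based on $N$ observations with error bars can be reproduced from $N^2$ observations without them, up to logarithmic factors. The same exponent holds for every estimator under every metric loss. Nothing is assumed about the latent model, and the constants do not depend on the distribution of the noise levels. The exponent two is optimal for every non-degenerate distribution of normal error variances, however concentrated. If the latent variable is bounded and the variances stay away from zero, the required sample size falls to $N\exp\{\Theta(\log N/\log\log N)\}$, and a minimum discrepancy fit attains it. For uniform noise the price can be exponential, and for error ellipses of unbounded eccentricity it has no bound.

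**Key Words**: Comparison of experiments; Deconvolution; Heteroscedastic noise; Maximum mean discrepancy; Measurement error; Sample complexity.

## 1 Introduction

A catalogue of measurements usually reports a noise level for each object. We call this level the *label* of the observation. Extreme deconvolution (Bovy et al., 2011), `linmix` (Kelly, 2007) and the estimator of Delaigle and Meister (2008) all use the labels. The convolutional maximum mean discrepancy (convMMD) of Vashistha et al. (2026a) does not. It adds noise from the marginal noise law to simulated data and compares the result with the observations. Its authors point out that it needs no pointwise error variances, and in their astronomical application the reported error bars serve only as a sample from their distribution. This raises a question about all methods of this kind: how many unlabelled observations does it take to replace $N$ labelled ones?

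Classical deconvolution gives a hint. With normal errors of random variance $v$, Fourier estimators learn frequency $t$ with effective sample size $N\,E(e^{-vt^2})$ if they have the labels (Delaigle and Meister, 2008), and $N\{E(e^{-vt^2/2})\}^2$ if they do not (Fan, 1991). This calculation says nothing about nonlinear procedures, rare subpopulations, regression or composite tests. It can also mislead. When $v$ takes two values it predicts the loss of a constant factor, whereas we show that the sample size may have to be squared.

*The idea: Restore the labels with signs.* The posterior law of a label given its observation depends on the unknown latent distribution, so labels cannot be imputed directly. At each frequency, however, the marginal noise characteristic function is a sum of positive contributions from the labels, and their shares do not depend on the latent distribution. Transforming the shares back gives a signed kernel that turns the unlabelled law into the labelled law, up to a small error. We prove that its norm is only logarithmic in that error, for every distribution of noise levels.

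*Theoretical properties.* Our results are as follows.

1. Discarding labels reduces the total variation distance between single observations by at most a logarithmic factor (Theorem 1).
2. The expectation of any bounded statistic of $N$ labelled observations can be estimated from $N^2$ unlabelled ones, up to logarithms and uniformly over all latent distributions (Theorem 2). In one dimension, $O(N^2\log^2N)$ observations suffice.
3. Every labelled estimator has an unlabelled counterpart of comparable accuracy. It needs $N^2$ observations up to logarithms for Hilbertian losses, and $N^{2+\epsilon}$ for arbitrary metric losses (Theorem 3).
4. The exponent two is necessary for every non-degenerate distribution of normal error variances (Theorem 4).
5. For bounded latent variables and variances bounded below, simulation from a convMMD fit replaces the labels at the optimal price, which is $N^{1+o(1)}$ (Theorem 5).

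*Related work.* Heteroscedastic data with unknown variances have been studied mainly for a common mean (Chierichetti et al., 2014; Compton and Valiant, 2024). Han and Niles-Weed (2024) compare shuffled samples with independent ones. Later work on convMMD treats nonparametric deconvolution (Vashistha et al., 2026b) and audit samples (Farahi and Vashistha, 2026). We know of no earlier comparison of labelled and unlabelled data that covers all latent models.

Several tools are borrowed. The ridge in our kernel resembles that of Hall and Meister (2007), and our one-dimensional bound uses the representation of Pólya (1949). Signed approximate inverses of a noise channel appear in population recovery (Moitra and Saks, 2013) and, implicitly, in SIMEX (Cook and Stefanski, 1994). Listing the outputs of an estimator on all subsamples, and then selecting one, follows Ben-David et al. (2023). Theorem 5 uses the moment comparison of Wu and Yang (2020), and a factor of the same form appears in the homoscedastic inequalities of Jung and Gao (2026). Proposition 1 uses a Riesz product of the type in Temlyakov (1995).

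*Scope.* We study sample size, not computation, and the noise is independent of the latent variables throughout. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Background

Let $(W,Y)\sim p$, where $W\in\mathbb R^d$ is measured with error and $Y$ is observed exactly. The variable $Y$ may be a regression response with values in any Polish space, or it may be absent. The measurement is
$$\tilde W=W+U,\qquad U\sim r(\cdot\mid\lambda),\qquad\lambda\sim g,$$
and $m=\int r(\cdot\mid\lambda)\,g(d\lambda)$ is the marginal noise law. A *labelled* observation $(\tilde W,Y,\lambda)$ has law $P^L$. An *unlabelled* observation $(\tilde W,Y)$ has law $P^U=p*m$, where convolution acts on the first component. We write $\varphi$ for characteristic functions, $\|\cdot\|$ for the total variation norm of a signed measure, and $\gamma_v$ for the $\mathcal N(0,v)$ law or its density.

For probability measures, let $\mathrm{TV}=\|P-Q\|/2$ and $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $n$ be the least sample size at which some test of $P$ against $Q$ has both error probabilities at most $0.1$. Given latent laws $p$ and $q$, subscripts $L$ and $U$ indicate which observations are used. Recall that $\mathrm{TV}^2\le H^2\le\chi^2$, that $\mathrm{TV}$ and $H^2$ are subadditive over products, and that $1-\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le(1-H^2/2)^n$. Hence
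$$\max(0.64/H^2,\ 0.8/\mathrm{TV})\le n\le7/H^2.\tag{1}$$

### 2.2 Restoring the labels

*Assumption 1 (Sampling).* The pairs $(W_i,Y_i)$ are i.i.d. The pairs $(\lambda_i,U_i)$ are i.i.d. and independent of them. The laws $r$ and $g$ are known.

*Assumption 2 (Conditionally normal noise).* We have $r(\cdot\mid\lambda)=\int\mathcal N(0,\Sigma)\,h(d\Sigma\mid\lambda)$ for a Markov kernel $h$, under which the largest eigenvalue of $\Sigma$ is at most $\kappa$ times the smallest. The value $\Sigma=0$ is allowed.

When $d=1$ the eigenvalue condition is empty, and Assumption 2 covers all three heteroscedastic families in the deconvolution experiments of Vashistha et al. (2026a). Noise levels may be arbitrarily large or small and need have no moments. Throughout Section 2, $C$ depends only on $d$ and $\kappa$, and
$$a=1\ \text{ if }d=1,\qquad a=d+1\ \text{ if }d\ge2.$$

**Lemma 1 (Signed labelling kernel).** *Under Assumption 2, for each $\rho\in(0,1]$ there are signed measures $\nu_\lambda$ on $\mathbb R^d$, measurable in $\lambda$ and defined for $g$-almost every $\lambda$, such that*
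$$\varphi_{\nu_\lambda}=\frac{\varphi_{r(\cdot\mid\lambda)}}{\varphi_m+\rho},\qquad\int\|\nu_\lambda\|\,g(d\lambda)\le A(\rho):=C\log^a(1+1/\rho).$$

We take $C$ large enough that $A(\rho)\ge1$. For a signed measure $\mu$ on unlabelled observations, define
$$K\mu(dw,dy,d\lambda)=(\nu_\lambda*\mu)(dw,dy)\,g(d\lambda).$$
Comparing Fourier transforms gives $r(\cdot\mid\lambda)=\nu_\lambda*m+\rho\nu_\lambda$. Therefore, for every $p$,
$$P^L=KP^U+\rho Kp,\qquad\|K\mu\|\le A(\rho)\|\mu\|.\tag{2}$$
The operator $K$ depends only on $\rho$ and the noise model.

### 2.3 Properties

Averaging over labels might be expected to cancel differences between two latent laws. The first theorem shows that it can cancel very little.

**Theorem 1.** *Under Assumptions 1–2, for all $p\neq q$,*
$$\mathrm{TV}_U\le\mathrm{TV}_L\le C\,\mathrm{TV}_U\log^a(1+1/\mathrm{TV}_U).$$

*Example 1.* The logarithm is sharp for $d=1$. Let the noise be normal, with an exponentially distributed variance of mean 2, so that $\varphi_m(t)=1/(1+t^2)$. For small $s$, put $u=\gamma_s-\gamma_1$. Since $\|\gamma_s''\|=c_1/s$ for a constant $c_1$, there are laws with $p-q=cs(u-u'')$ for a fixed $c>0$. Then $(p-q)*m=csu$, so $\mathrm{TV}_U\asymp s$. On the other hand, $\|(p-q)*\gamma_v\|\ge cs\{c_1/(s+v)-2-c_1\}$. Integrating over $0<v<1$ gives $\mathrm{TV}_L\gtrsim s\log(1/s)$.

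We now pass from single observations to procedures. Let $\mathbb P_M$ be the empirical distribution of $M$ unlabelled observations, and take $\rho=1/M$. For any statistic $\psi$ of $N$ labelled observations, define
$$T_M(\psi)=\int\psi\,d(K\mathbb P_M)^{\otimes N}.\tag{3}$$
This is a bootstrap average of $\psi$ under a signed resampling law.

**Theorem 2 (Square law).** *Let Assumptions 1–2 hold, and let $\psi$ be measurable with values in the unit ball of a real separable Hilbert space. Put $A=A(1/M)$ and suppose that $M\ge36A^2N^2$. Then, for every $p$,*
$$E\Big|T_M(\psi)-\int\psi\,d(P^L)^{\otimes N}\Big|^2\le\delta:=\frac{108A^2N^2}{M}.$$
*The bound remains true if the $M$ errors are independent with different laws whose average is $m$.*

The measure in (3) may have norm exponential in $N$, yet the sample size needed is polynomial. If $\psi$ is a test, then $T_M(\psi)$ truncated to $[0,1]$ is a randomized test. Its power differs from that of $\psi$ by at most $\delta^{1/2}$ at every latent distribution, so the hypotheses may be arbitrarily complex.

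The last sentence of the theorem covers a catalogue whose error bars have been shuffled. Take $g$ to be their empirical distribution; no model for the noise levels is then needed.

### 2.4 Parameter estimation

Let $\theta(p)$ take values in a separable metric space $(\Theta,\mathrm{dist})$. It may be a regression coefficient, a density or the whole latent distribution.

**Theorem 3.** *Let Assumptions 1–2 hold, let $\hat\theta$ be an estimator based on $N$ labelled observations, and let $\tau>0$. Let $\mathcal P$ be the set of all $p$ for which $\mathrm{pr}[\mathrm{dist}\{\hat\theta,\theta(p)\}\le\tau]\ge0.9$. In each case below there is an estimator $\tilde\theta$, based on $M$ unlabelled observations, such that*
$$\inf_{p\in\mathcal P}\mathrm{pr}[\mathrm{dist}\{\tilde\theta,\theta(p)\}\le b\tau]\ge0.9.$$

1. *(Hilbertian loss) The space $\Theta$ is isometric to a subset of a Hilbert space, $M\ge CN^2\log^{2a}(2N)$ and $b=3$.*
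2. *(Arbitrary metric loss) Here $\epsilon\in(0,1]$, $N\ge N_0(\epsilon,d,\kappa)$, $M\ge N^{2+\epsilon}$ and $b=2^{4+10/\epsilon}$.*

Part 1 covers Euclidean, $L^2$, Hellinger and MMD losses. Part 2 adds, for example, Wasserstein losses and the supremum norm for continuous functions on a compact set. Neither the dimension nor the entropy of the model appears. In particular, whenever the rate $N^{-\alpha}$ is attainable in probability with labels, every rate $M^{-\beta}$ with $\beta<\alpha/2$ is attainable without them.

## 3 Sharpness

In Sections 3.1 and 3.2, $d=1$, there is no $Y$, and the label is the variance $v$ of a normal error.

### 3.1 The square is necessary

*Example 2.* Let $v$ be 0 or 1 with equal probabilities, and let $p=\delta_0$ and $q=(1-\eta)\delta_0+\eta\gamma_{1/2}$. A nonzero observation with label 0 rules out $p$, so $n_L=O(1/\eta)$. Without labels, $H_U^2\le\eta^2\chi^2(\gamma_{1/2}*m,m)=O(\eta^2)$. Hence $n_U\gtrsim n_L^2$, and at most the logarithm can be removed from the sample size in Theorem 2.

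This example has exact measurements. The next result shows that the exponent is the same when the variances are, say, 1 and 1.01.

**Theorem 4.** *Let $g$ be any distribution on $[0,\infty)$ other than a point mass. There are densities $p_0,p_1,p_2$ and a constant $c>0$, depending only on $g$, such that $p=(1-\eta)p_0+\eta p_1$ and $q=(1-\eta)p_0+\eta p_2$ satisfy*
$$n_L\le\eta^{-1-o(1)},\qquad n_U\ge c\eta^{-2}\qquad(\eta\to0).$$

For bounded variances, the cause is a complex zero of the moment generating function of $m$. A single normal law has no such zero, but every non-degenerate mixture with bounded variances has one. The marginal noise therefore erases a certain damped oscillation that each of its components transmits. A rare subpopulation whose tail oscillates in this way is much easier to identify with labels.

### 3.2 Bounded latent variables

The price is much lower if the latent variable has no tails and no measurement is nearly exact. Fix a Gaussian kernel of any bandwidth. Let $\hat p$ minimize the convMMD objective $\mathrm{MMD}(\mathbb P_M,q*m)$ over all distributions $q$ on $[-B,B]$.

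**Theorem 5.** *Let Assumption 1 hold, and suppose that the support of $g$ is bounded away from zero. There are $c,C>0$, depending on $g$, $B$ and the bandwidth, with the following properties.*

1. *(Simulation replaces the labels) Let $M\ge N\exp(C\log N/\log\log N)$, and simulate $N$ labelled observations with latent law $\hat p$. The total variation distance between their joint law and $(P^L)^{\otimes N}$ tends to zero as $N\to\infty$, uniformly over $p$ on $[-B,B]$.*
2. *(Optimality) If $g$ is not a point mass, then for all large $N$ there are $p,q$ on $[-B,B]$ with $n_L\le N$ and $n_U\ge N\exp(c\log N/\log\log N)$.*

Any labelled procedure can thus be run on the synthetic sample, with asymptotically the same risk under any bounded loss. No other method reduces the required sample size by more than the constant in the exponent.

### 3.3 Other noise laws

Neither part of Assumption 2 can be dropped.

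**Proposition 1.**

1. *For $r(\cdot\mid\lambda)=\mathrm{Uniform}(-\lambda,\lambda)$ and $\lambda^2\sim\chi^2_3$, there is $c>0$ such that, for all large $N$, some pair has $n_L\le N$ and $n_U\ge e^{cN}$.*
2. *For every $J$ there are a bivariate normal noise model with $J$ diagonal covariance matrices, and a pair $p,q$, such that $n_L\le100$ and $n_U\ge J^{1/2}$.*

## 4 Discussion

For conditionally normal noise, discarding error bars at most squares the sample size, up to the factors in Theorems 2 and 3. Any heteroscedasticity in normal errors makes this exponent necessary for some problem. For bounded latent variables and variances bounded below, the practice of Vashistha et al. (2026a) costs only a subpolynomial factor. Proposition 1 advises caution with rounding errors of varying precision, and with covariate and response errors whose ratio varies widely.

We do not know whether the logarithm in Theorem 2, or the $\epsilon$ in Theorem 3, can be removed. Evaluating (3) by naive Monte Carlo can take exponential time, and an efficient version would be valuable. Our results concern inference about $p$; they do not claim that individual objects can be denoised equally well without their labels.

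# Supplementary Material

## S1 Proofs of theoretical results

### Proof of Lemma 1

Let $G=\int h(\cdot\mid\lambda)g(d\lambda)$ be the marginal law of $\Sigma$. Put
$$\ell=\log(1+1/\rho),\qquad Q=t^{\mathsf T}\Sigma t,\qquad D=\varphi_m+\rho,\qquad f_\Sigma(t)=e^{-Q/2}/D(t).$$
It suffices to find $\nu_\Sigma$ with Fourier transform $f_\Sigma$ and $\int\|\nu_\Sigma\|\,dG\le C\ell^a$, and then to set $\nu_\lambda=\int\nu_\Sigma\,h(d\Sigma\mid\lambda)$. For $\Sigma\ne0$ the function $f_\Sigma$ is even and integrable. We let $\nu_\Sigma$ be its inverse transform, which is real and jointly measurable in $(\Sigma,x)$.

Since $\|\Sigma\|_{\rm op}|t|^2\le\kappa Q$, a derivative of order $k$, with $1\le k\le d+1$, satisfies
$$|t|^k\,|\partial^\beta e^{-Q/2}|\le C(Q+\dots+Q^k)e^{-Q/2}.\tag{S1}$$
This justifies differentiation under the integral sign for $t\ne0$. It also shows that $f_\Sigma$ and its gradient have Gaussian decay when $\Sigma\ne0$.

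For each $t$, the measure $f_\Sigma(t)(G+\rho\delta_0)(d\Sigma)$ is a probability measure. Write $E_t$ for its expectation. Along a ray $t=s\omega$ we have $E_t(Q)/s=-\partial_s\log D$, and $\rho\le D\le1+\rho$. Hence
$$\int_0^\infty E_{s\omega}(Q)\,\frac{ds}s\le\ell.\tag{S2}$$

*The case $d=1$.* Write $v$ for $\Sigma$. For $t>0$, let $\mu(t)$ and $\sigma^2(t)$ be the mean and variance of $v$ under $E_t$. Differentiation gives
$$f_v'=-t(v-\mu)f_v,\qquad\mu'=-t\sigma^2,\qquad f_v''=\big[-(v-\mu)+t^2\{(v-\mu)^2-\sigma^2\}\big]f_v.$$
Thus $\int|f_v''|\,dG\le2\mu+2t^2\sigma^2$. By (S2), $\int_0^\infty t\mu\,dt\le\ell$. By Tonelli's theorem,
$$\int_0^\infty t^3\sigma^2\,dt=\int_0^\infty\{-\mu'(t)\}\int_0^t2s\,ds\,dt\le2\int_0^\infty s\mu(s)\,ds\le2\ell.$$
Therefore $\iint t|f_v''(t)|\,dt\,dG\le6\ell$. For almost every $v>0$, integration by parts gives
$$f_v(t)=\int_0^\infty(1-|t|/s)_+\,sf_v''(s)\,ds.$$
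Each function $(1-|t|/s)_+$ is the characteristic function of a probability density. Hence $\int_{v>0}\|\nu_v\|\,dG\le6\ell$.

*The case $d\ge2$.* Define
$$J(f)=\sum_{1\le|\beta|\le d+1}\int|t|^{|\beta|-d}\,|\partial^\beta f(t)|\,dt.$$
We first bound the average of $J(f_\Sigma)$. The derivative $\partial^\beta f_\Sigma$ is a fixed linear combination of terms $(\partial^{\beta_0}e^{-Q/2}/D)\prod_{i\ge1}(\partial^{\beta_i}D/D)$ with $\sum_{i\ge0}\beta_i=\beta$. Multiply such a term by $|t|^{|\beta|}$ and integrate its absolute value against $G$. By (S1), the result is at most a constant times a finite sum of products $\prod_iE_t(Q^{j_i})$ with $1\le\sum_ij_i\le d+1$. By Jensen's inequality, each product is at most $E_t(Q^{\sum j_i})\le E_t(Q+Q^{d+1})$.

When $Q>4\ell$ we have $f_\Sigma\le e^{-Q/4}$, so
$$E_t(Q^{d+1})\le(4\ell)^dE_t(Q)+\int Q^{d+1}e^{-Q/4}\,dG.$$
Along a ray, the integral of the last term with respect to $ds/s$ is at most $\frac12\int_0^\infty x^de^{-x/4}dx$. Polar coordinates and (S2) now give $\int J(f_\Sigma)\,dG\le C\ell^{d+1}$.

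Next we show that $\|\nu_\Sigma\|\le CJ(f_\Sigma)$ when $\Sigma\ne0$ and the right side is finite. In that case the gradient of $f=f_\Sigma$ is integrable. It is also the distributional gradient, because $f$ is bounded and is continuously differentiable off the origin.

Take a smooth partition of unity $\zeta_k(t)=\zeta(2^{-k}t)$, $k\in\mathbb Z$, with $\zeta_k$ supported in the shell $2^{k-1}\le|t|\le2^{k+1}$. Let $J_k$ be the contribution of this shell to $J(f)$. Estimating directly, and again after $d$ integrations by parts, shows that the inverse transform of $\zeta_k\partial_jf$ is bounded by
$$CJ_k\,2^{k(d-1)}\min\{1,(2^k|x|)^{-d}\}.$$
The sum of these bounds over $k$ dominates $|x_j\nu_\Sigma(x)|$. Sum over $j$, divide by $|x|$, integrate, and substitute $y=2^kx$. This gives
$$\|\nu_\Sigma\|\le C\sum_kJ_k\int|y|^{-1}\min(1,|y|^{-d})\,dy\le CJ(f),$$
where the integral is finite because $d\ge2$.

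*The atom at zero.* In either case, set
$$\nu_0=\frac{\delta_0-\int_{\Sigma\ne0}\nu_\Sigma\,dG}{G(\{0\})+\rho}.$$
Its Fourier transform is $1/D=f_0$, and $G(\{0\})\|\nu_0\|\le1+\int_{\Sigma\ne0}\|\nu_\Sigma\|\,dG$. Since $\ell\ge\log2$, the lemma follows. ∎

### Proof of Theorem 1

The first inequality holds because $P^U$ is a marginal of $P^L$. By (2), $\mathrm{TV}_L\le A(\rho)(\mathrm{TV}_U+\rho)$ for every $\rho\in(0,1]$. Since $\varphi_m>0$ and $p\ne q$, we have $\mathrm{TV}_U>0$. Take $\rho=\mathrm{TV}_U$. ∎

### Proof of Theorem 2

Let $\xi_i$ be the image under $K$ of the point mass at the $i$th observation. These random signed measures are independent and have norm at most $A$. Their average is $\bar\xi=K\mathbb P_M$, and (2) gives $E\bar\xi=P^L-Kp/M$. We claim that, whenever $M\ge9A^2n^2$,
$$\big\|E(\bar\xi^{\otimes n})-(P^L)^{\otimes n}\big\|\le18A^2n^2/M.\tag{S3}$$

For a nonempty set $S\subset\{1,\dots,n\}$, define a signed measure on the coordinates in $S$ by
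$$\Lambda_S=M^{-|S|}\sum_{i=1}^M\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{S'\in\pi}E(\xi_i^{\otimes S'}),$$
where $\pi$ runs over the partitions of $S$. Joint cumulants add over independent summands. The value of $\Lambda_S$ on a rectangle $\prod_{j\in S}F_j$ is therefore the joint cumulant of the variables $\bar\xi(F_j)$. The moment–cumulant formula gives, on rectangles and hence as measures,
$$E(\bar\xi^{\otimes n})=\sum_\pi\bigotimes_{S\in\pi}\Lambda_S,$$
where $\pi$ now runs over the partitions of $\{1,\dots,n\}$.

A set of size $k$ has at most $2^kk!$ ordered partitions. So for $|S|=k\ge2$,
$$\|\Lambda_S\|\le w_k:=M^{1-k}(2A)^kk!.$$
For a singleton, $\Lambda_S$ is $P^L$ plus a remainder of norm at most $w_1:=A/M$. Expand every singleton factor in this way. One resulting term is $(P^L)^{\otimes n}$. Each other term corresponds to a distinct nonempty family of disjoint sets $S$, with the factor $P^L$ on all remaining coordinates. Because $\|P^L\|=1$, its norm is at most $\prod_Sw_{|S|}$. The left side of (S3) is therefore at most
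$$\prod_{S\ne\emptyset}(1+w_{|S|})-1\le\exp\Big\{\frac{nA}M+M\sum_{k\ge2}\Big(\frac{2An}M\Big)^k\Big\}-1\le\exp\Big(\frac{9A^2n^2}M\Big)-1.$$
Since $e^x-1\le2x$ on $[0,1]$, this proves (S3).

Write $T=\int\psi\,d(P^L)^{\otimes N}$. Applying (S3) with $n=N$ gives $|ET_M-T|\le18A^2N^2/M$. Applying it with $n=2N$ to the function $\langle\psi(x),\psi(x')\rangle$ gives $E|T_M|^2-|T|^2\le72A^2N^2/M$. Hence
$$E|T_M-T|^2=E|T_M|^2-|T|^2-2\langle ET_M-T,T\rangle\le108A^2N^2/M.$$
The argument used only that the observations are independent and that their laws average to $P^U$. This proves the last sentence of the theorem. ∎

### Proof of Theorem 3

Fix $p\in\mathcal P$ and write $\theta=\theta(p)$.

*Part 1.* The kernel $\exp\{-\mathrm{dist}(x,x')^2/(2\tau^2)\}$ is positive definite on any subset of a Hilbert space. Let $\Phi$ be its feature map, which has norm one, and apply Theorem 2 to $\psi=\Phi(\hat\theta)$. For $C$ large enough, the condition on $M$ gives $\delta\le10^{-3}$. With probability at least $0.9$, the function $\hat F(x)=\langle T_M(\psi),\Phi(x)\rangle$ is then uniformly within $0.1$ of
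$$F(x)=E\exp\{-\mathrm{dist}(\hat\theta,x)^2/(2\tau^2)\}.$$
Let $\tilde\theta$ be the first point of a fixed dense sequence at which $\hat F$ is within $0.1$ of its supremum. On the event above,
$$F(\tilde\theta)\ge F(\theta)-0.3\ge0.9e^{-1/2}-0.3>0.24.$$
But if $\mathrm{dist}(x,\theta)>3\tau$, then $F(x)\le0.9e^{-2}+0.1<0.23$.

*Part 2.* Round $\hat\theta$ to a countable dense set $\Theta_0$, so that it has accuracy $\tau'=2\tau$ with probability at least $0.9$. All choices below are made in $\Theta_0$ in a fixed order, and so are measurable. Put
$$M_0=\lceil N^{2+\epsilon/2}\rceil,\qquad T=\lceil N^{\epsilon/5}\rceil,\qquad k=\lceil10/\epsilon\rceil.$$
We use $kT+2$ independent batches of size $M_0$, which is at most $N^{2+\epsilon}$ observations for large $N$. Let $K$, $A$ and $\delta$ refer to sample size $M_0$. Then $\delta T^2\to0$.

*Step 1: A long list.* Let $|K|$ be defined like $K$, with $|\nu_\lambda|$ in place of $\nu_\lambda$. Dividing it by $\int\|\nu_\lambda\|\,dg\le A$ gives a Markov kernel. Pass the first batch through this kernel, obtaining $M_0$ i.i.d. labelled points with some law $Q$. Let the list consist of the values of $\hat\theta$ on all ordered $N$-tuples of these points. The logarithm of its size is at most $N\log M_0\le T^k$ for large $N$.

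By (2), $P^L\le AQ+|K|p/M_0$. So $P'=\min(P^L,AQ)$ has mass at least $1-A/M_0$. For the analysis only, accept each point independently with probability $A^{-1}dP'/dQ$. With probability $1-o(1)$, at least $2N$ points are accepted. The accepted points are i.i.d. with law $P'/\|P'\|$, which is within $A/M_0$ of $P^L$ in total variation. The first $2N$ of them give two independent trials of $\hat\theta$. Hence the list contains a point within $\tau'$ of $\theta$ with probability at least $0.99-o(1)$.

*Step 2: Shortening a list.* Suppose that a list of size at most $e^h$ contains a point $c^*$ within $R$ of $\theta$. Put $s=32e^{h/T}$ and perform $T$ rounds. A round that begins with $n$ points has two stages.

(i) While some closed ball of radius $R+\tau'$, centred in $\Theta_0$, contains more than $n/s$ points of the list, delete those points and record the centre. At most $s$ centres are recorded.

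(ii) For each remaining point $c$, let $\psi_c=1\{\mathrm{dist}(\hat\theta,c)\le R+\tau'\}$. Compute $T_{M_0}(\psi_c)$ from a fresh batch, and keep $c$ only if it exceeds $1/2$.

Condition on the earlier batches. By (i), the vector $\psi=(\psi_c)$ satisfies $|\psi|^2\le n/s$ everywhere. By Theorem 2 and Markov's inequality, $|T_{M_0}(\psi)|^2\le4n/s$ with probability at least $1-\delta$. In that case at most $16n/s=ne^{-h/T}/2$ points are kept. Also, the labelled expectation of $\psi_{c^*}$ is at least $0.9$, so $c^*$ is discarded in stage (ii) with probability at most $\delta/0.16\le7\delta$.

Thus, except with probability $8T\delta$, the list is empty after $T$ rounds and $c^*$ was deleted in stage (i) of some round. The recorded centres then form a new list of size at most $32Te^{h/T}$, containing a point within $2R+\tau'$ of $\theta$.

*Step 3: Selection.* Apply Step 2 a total of $k$ times, starting from $h=T^k$ and $R=\tau'$. Each application replaces $h$ by $h/T+\log(32T)$. The final list therefore has at most $e(32T)^2$ points, one of them within $R=(2^{k+1}-1)\tau'$ of $\theta$.

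Define $\psi_c$ with this $R$, and let $\tilde\theta$ maximize $T_{M_0}(\psi_c)$ on the last batch. Except with probability $O(\delta T^2)$, all these estimates have error below $0.4$. The labelled expectation of $\psi_c$ at $c=\tilde\theta$ then exceeds $0.1$. So some value of $\hat\theta$ is both within $R+\tau'$ of $\tilde\theta$ and within $\tau'$ of $\theta$. This gives
$$\mathrm{dist}(\tilde\theta,\theta)\le R+2\tau'\le2^{k+3}\tau\le2^{4+10/\epsilon}\tau.$$
The total failure probability is at most $0.01+o(1)$, where the $o(1)$ term depends only on $N$, $\epsilon$, $d$ and $\kappa$. ∎

### Two facts about normal mixtures

From now on, constants may depend on $g$. Let $\Gamma$ be a compactly supported signed measure with moments $\Gamma_j$. Since $\int\gamma_v(w-x)\gamma_v(w-y)/\gamma_v(w)\,dw=e^{xy/v}$,
$$\int\frac{(\Gamma*\gamma_v)^2}{\gamma_v}=\sum_{j\ge0}\frac{\Gamma_j^2}{j!\,v^j}.\tag{S4}$$

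**Lemma S1.** *Let $g$ be supported on $[v_0,\infty)$ with $v_0>0$, and let $V\ge v_0$ satisfy $g\{(V,\infty)\}>0$. Then*
$$\chi(\mu)^2:=\int m(x-\mu)^2/m(x)\,dx\le C_Ve^{\mu^2/V}.$$

*Proof.* Write $m=m_1+m_2$, for the contributions of $v\le V$ and $v>V$. We have $m_1\le(V/v_0)^{1/2}\gamma_V$, and $m\ge m_2\ge c\gamma_V$ for some $c>0$. So (S4) gives $\int m_1(x-\mu)^2/m(x)\,dx\le Ce^{\mu^2/V}$. By the Cauchy–Schwarz inequality, $\int m_2(x-\mu)^2/m_2(x)\,dx\le\int_{v>V}e^{\mu^2/v}dg\le e^{\mu^2/V}$. ∎

### Proof of Theorem 4

By (1), it suffices to obtain $H_U^2\le C\eta^2$ and $H_L^2\ge\eta^{1+o(1)}$.

*Unbounded variances.* Let $p_0=p_1=\gamma_1$. Lemma S1 applies to the mixture $\gamma_1*m$ for every $V\ge1$, so for this mixture $1\le\chi(j)\le e^{o(j^2)}$. Put
$$p_2=\sum_{j\ge1}w_j\,\mathcal N(j,1),\qquad w_j\propto j^{-2}/\chi(j).$$
By Minkowski's inequality, $\int(p_2*m)^2/(p_0*m)<\infty$. Hence $H_U^2\le C\eta^2$.

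Choose $V$ with $g([0,V])>0$, and let $j=\lceil\{4(V+1)\log(1/\eta)\}^{1/2}\rceil$. The event $\{v\le V,\ \tilde W>j\}$ has probability at most $\eta^2$ under $p$. Under $q$ it has probability at least $\eta w_jg([0,V])/2=\eta^{1+o(1)}$. Hence $H_L^2\ge\eta^{1+o(1)}$.

*Bounded variances.* Let $g$ be supported on $[0,V]$. The entire function $F(\zeta)=\int e^{v\zeta}dg$ has order at most one. If it had no zero, Hadamard's factorization theorem would give $F(\zeta)=e^{c\zeta}$, and $g$ would be a point mass. So $F$ has a zero, which cannot be real. Write it as $z^2/2$, with $z=-\alpha+i\beta$, $\alpha>0$ and $\beta\ne0$. Then $\int e^{-zx}m(dx)=0$.

Put $u(x)=\mathrm{Im}(ze^{zx})$ and $\Delta(x)=u(x)1\{x>0\}$. Then $\int\Delta=0$, $u*m=0$ and $|u(x)|\le|z|e^{-\alpha x}$. Let $U\sim\gamma_v$ with $0\le v\le V$. For $x\le0$,
$$|\Delta*\gamma_v(x)|\le|z|\,\mathrm{pr}(U<x)\le|z|e^{-x^2/(2V)}.$$
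For $x>0$, the Cauchy–Schwarz inequality gives
$$|\Delta*\gamma_v(x)-u*\gamma_v(x)|\le|z|\,E\big(e^{\alpha U}1\{U\ge x\}\big)\le Ce^{-x^2/(4V)}.\tag{S5}$$
Averaging over $v$ and using $u*m=0$, we get $|\Delta*m(x)|^2\le Ce^{-x^2/(2V)}$ for all $x$.

Let $p_1$ and $p_2$ be the positive and negative parts of $\Delta$, divided by their common mass, and let $p_0=\gamma_{2V}$. Since $p_0*m(x)\ge ce^{-x^2/(4V)}$, the integral $\int(\Delta*m)^2/(p_0*m)$ is finite. Hence $H_U^2\le C\eta^2$ for $\eta\le1/2$.

For the labelled distance, let $x_0=\{12V\log(1/\eta)\}^{1/2}$ and $I=[x_0,x_0+2\pi/|\beta|]$. For small $\eta$, uniformly in $v\le V$ and $x\in I$,
$$(p+q)*\gamma_v(x)\le Ce^{-x^2/(6V)}+C\eta e^{-\alpha x}\le C\eta e^{-\alpha x_0}.$$
The function $u*\gamma_v(x)=\mathrm{Im}(ze^{zx+vz^2/2})$ makes a full oscillation on $I$, with amplitude at least $ce^{-\alpha x_0}$. By (S5), $\int_I\{(p-q)*\gamma_v\}^2\ge c\eta^2e^{-2\alpha x_0}$. Since $H^2\ge\frac12\int(f_1-f_2)^2/(f_1+f_2)$ for any two densities,
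$$H_L^2\ge c\eta e^{-\alpha x_0}=\eta^{1+o(1)}.\qquad∎$$

### Proof of Theorem 5

Let $v_0>0$ be the least point of the support of $g$. Constants may also depend on $B$ and the bandwidth.

*Part 1.* We first show that, for all $p,q$ on $[-B,B]$ and all integers $k\ge1$,
$$H_L^2\le e^{Ck}\{\mathrm{MMD}^2(p*m,q*m)+k^{-k}\}.\tag{S6}$$
Translate both laws so that $p$ has mean zero, which changes neither side. The moments $\Delta_j$ of $p-q$ then satisfy $|\Delta_j|\le2(2B)^j$. By Jensen's inequality, $p*\gamma_{v_0}\ge e^{-B^2/(2v_0)}\gamma_{v_0}$. Adding noise does not increase the Hellinger distance, so (S4) gives
$$H_L^2\le C\sum_j\frac{\Delta_j^2}{j!\,v_0^j}.$$
The terms with $j>k$ contribute at most $e^{Ck}k^{-k}$.

For the other terms, let $S(t)=\sum_{j\le k}\Delta_j(it)^j/j!$. On $|t|\le k^{1/2}$, Taylor's theorem gives
$$|\varphi_p-\varphi_q-S|\le2(2Bk^{1/2})^{k+1}/(k+1)!\le e^{Ck}k^{-k/2}.$$
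The squared MMD is the integral of $|\varphi_p-\varphi_q|^2\varphi_m^2$ against a fixed normal density, and $\varphi_m(t)\ge\frac12e^{-Ct^2}$. Therefore $\int_{-1}^1|S(k^{1/2}s)|^2ds$ is bounded by the right side of (S6).

Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree at most $k$ are bounded by $e^{Ck}$ times its $L^2[-1,1]$ norm. So $\Delta_j^2k^j/(j!)^2$ obeys the same bound, with a larger $C$. As $j!\le k^j$ for $j\le k$, so does $\Delta_j^2/j!$. This proves (S6).

The kernel mean embedding of $q*m$ is continuous, affine and injective in $q$, so $\hat p$ exists, is unique and depends continuously on the data. By the triangle inequality,
$$E\,\mathrm{MMD}^2(\hat p*m,p*m)\le4E\,\mathrm{MMD}^2(\mathbb P_M,p*m)\le4/M.$$
Take $k=\lceil2\log M/\log\log M\rceil$, so that $k^{-k}\le1/M$ for large $M$. Then
$$E\,H_L^2(\hat p,p)\le M^{-1}\exp(C'\log M/\log\log M).$$
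The total variation distance in the theorem is at most $\{N\,E\,H_L^2(\hat p,p)\}^{1/2}$. This tends to zero if the constant $C$ in the theorem exceeds $C'$.

*Part 2.* We imitate a distant outlier by a signed measure on $[0,B]$. Choose $v_0<v_1<V$ with $g\{(V,\infty)\}>0$, and put
$$k=\lfloor\log N/(3\log\log N)\rfloor,\qquad\mu=\{v_0k/(8e)\}^{1/2}.$$
Take $N$ large enough that $\mu>B$. Let $l_0,\dots,l_k$ be the Lagrange basis polynomials for the nodes $x_i=iB/k$, and set
$$\Gamma=\sum_il_i(\mu)\delta_{x_i}-\delta_0,\qquad R=\delta_\mu-\delta_0-\Gamma.$$
Then $\Gamma$ has total mass zero. For large $N$,
$$\|\Gamma\|\le1+\sum_{i=0}^k\frac{(\mu k/B)^k}{i!(k-i)!}\le1+(2e\mu/B)^k\le k^k\le N^{1/3}.$$
By the interpolation remainder formula, the moments of $R$ vanish up to order $k$, and $|R_j|\le\binom j{k+1}\mu^j\le(2\mu)^j$ for $j>k$. So (S4) gives, for all $v\ge v_0$,
$$\int(R*\gamma_v)^2/\gamma_v\le\sum_{j>k}2^{-j}\le1.\tag{S7}$$
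By the Cauchy–Schwarz inequality, $\int(R*m)^2/m\le1$ as well.

For $\eta\le N^{-1/3}$, let $p$ and $q$ be the laws $(1-\eta\|\Gamma\|/2)\delta_0+\eta\Gamma_\pm$. Both dominate $\delta_0/2$, so Lemma S1 gives
$$H_U^2\le2\eta^2\{\chi(\mu)+2\}^2\le C\eta^2e^{\mu^2/V}.\tag{S8}$$

To bound $H_L$, let $\psi(w)=\exp\{\mu w/v_1-\mu^2/(2v_1)\}$. Then
$$\psi*\gamma_{v_1}(x)=e^{\mu x/v_1},\qquad\psi^2*\gamma_{v_1}(x)=e^{(\mu^2+2\mu x)/v_1}.$$
By (S7), for large $\mu$,
$$\int\psi\,(\Gamma*\gamma_{v_1})\ge e^{\mu^2/v_1}-1-e^{\mu^2/(2v_1)}\ge\tfrac12e^{\mu^2/v_1}.$$
For any two laws, $\{\int\psi\,d(P-Q)\}^2\le2H^2\int\psi^2d(P+Q)$. Apply this to $p*\gamma_{v_1}$ and $q*\gamma_{v_1}$. Variances $v\le v_1$ have positive probability and give at least as large a Hellinger distance. Hence
$$H_L^2\ge c\eta^2e^{(\mu^2-2B\mu)/v_1}.\tag{S9}$$
Choose $\eta$ so that the right side of (S9) equals $7/N$. Then $\eta=O(N^{-1/2})$, which is admissible, and $n_L\le N$ by (1). Since $v_1<V$ and $\mu^2\asymp k$, (S8) gives $H_U^2\le Ce^{-ck}/N$. The bound on $n_U$ follows from (1). ∎

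### Proof of Proposition 1

*Part 1.* Given its length $\lambda$, a standard normal vector in $\mathbb R^3$ has a first coordinate that is uniform on $(-\lambda,\lambda)$. Hence $m=\gamma_1$. Let $p$ and $q$ have densities $\gamma_1(x)(1\pm\sin\omega x)$. Then
$$(p-q)*m(x)=2e^{-\omega^2/4}\gamma_2(x)\sin(\omega x/2),$$
so $\mathrm{TV}_U\le e^{-\omega^2/4}$. The expectations of the bounded labelled statistic $\sin(\omega\tilde W)\,\mathrm{sign}(\sin\omega\lambda)$ under $p$ and $q$ differ by
$$(1-e^{-2\omega^2})\,E\{|\sin\omega\lambda|/(\omega\lambda)\}\ge c/\omega$$
for large $\omega$. By (1), $n_L\le C\omega^2$ and $n_U\ge0.8e^{\omega^2/4}$. Take $\omega^2=N/C$.

*Part 2.* Let $q$ be the standard normal density on $\mathbb R^2$, and let $b$ be large. For $j=1,\dots,J$, put
$$\omega_j=(b^j,\ b^{J+1-j}),\qquad\Sigma_j=\mathrm{diag}\big(b^{-2j-1},\ b^{-2(J+1-j)-1}\big).$$
Let the $J$ labels be equally likely, and let $p(x)$ be proportional to $q(x)\prod_j(1+\cos\omega_j^{\mathsf T}x)$. The product expands into finitely many terms $q(x)e^{i\omega^{\mathsf T}x}$, with $\omega=\sum_ls_l\omega_l$ and $s_l\in\{-1,0,1\}$. As $b\to\infty$, the normalizing constant tends to one.

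Convolution with $\mathcal N(0,\Sigma_j)$ multiplies such a term by $e^{-\omega^{\mathsf T}\Sigma_j\omega/2}$, up to an $L^1$ error of at most $E\|q(\cdot-U)-q\|=o(1)$. If $s_l\ne0$ for some $l>j$, the first coordinate of $\omega$ has order at least $b^{j+1}$, and the multiplier tends to zero. If $s_l\ne0$ for some $l<j$, the second coordinate has the same effect. For $\omega\in\{0,\pm\omega_j\}$ the multiplier tends to one. Hence, in $L^1$,
$$p*\mathcal N(0,\Sigma_j)=q(x)(1+\cos\omega_j^{\mathsf T}x)+o(1).$$
It follows that $\mathrm{TV}_L\to1/\pi$. The cosines are asymptotically orthogonal under $q$, so
$$\limsup_{b\to\infty}\mathrm{TV}_U\le\limsup_{b\to\infty}\tfrac12\Big\{\int q(x)\Big(J^{-1}\sum_j\cos\omega_j^{\mathsf T}x\Big)^2dx\Big\}^{1/2}=(8J)^{-1/2}.$$
For large $b$, (1) gives $n_L\le7/\mathrm{TV}_L^2\le100$ and $n_U\ge0.8/\mathrm{TV}_U\ge J^{1/2}$. ∎
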